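\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Prob}[Lem]{Problem}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dall}{d_{\mathrm{all}}}
\newcommand{\dgen}{d_{\mathrm{gen}}}

\begin{document}
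\title{Phase Retrieval by Polynomials of Linear Degree\\ at the Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study closed-form inversion in phase retrieval. It is known that $2n-1$ generic magnitude measurements identify every signal in $\RR^n$, and that $4n-4$ identify every signal in $\CC^n$. We prove that the same measurements, of arbitrary ranks, recover every signal through a single polynomial map of degree $n-1$ in the real case and $2n-2$ in the complex case. The first degree is optimal, and the second is optimal up to an additive $O(\log n)$. For a larger number $k$ of measurements, the least degree has order $n^2/k$. For a smaller number, we determine up to a polynomial factor the least degree of a rational formula for generic signals.
\end{abstract}

\section{Introduction}

Optical detectors record the intensity of a wave and lose its phase. In finite dimensions, this leads to the problem of recovering $z\in\KK^n$, with $\KK=\RR$ or $\CC$, from $k$ numbers $b_i=\|P_iz\|^2$. Kir\'aly and Ehler \cite[Theorems 5 and 8]{KE}, extending \cite{BCE}, state thresholds for generic $P_i$ of arbitrary ranks and for generic orthogonal projectors. A generic signal is identified by $n+1$ real or $2n$ complex measurements. Every signal is identified by $2n-1$ real or $4n-4$ complex measurements. Other proofs and extensions are in \cite{CEHV,Edidin,WX,HRWX}.

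For generic rank-one measurements, none of these four numbers can be lowered. The real case is in \cite{BCE}. Li \cite{Li} found an open set of non-injective complex frames with $4n-5$ vectors, and Xu \cite{Xu} showed that $2n-1$ complex vectors never identify almost all signals. Special frames can be injective with fewer than $4n-4$ vectors \cite{Vinzant,HK}.

Identifiability says that $zz^*$ is a function of $b$. Much less is known about this function. It is linear when the measurements span all symmetric or Hermitian matrices \cite{BBCE}, which takes order $n^2$ of them. For smaller $k$, Balan \cite{Balan09,Balan16} proposed to solve linearly for the tensor power $(zz^*)^{\otimes d}$ in terms of $b^{\otimes d}$. The only bound on $d$ that we know for generic measurements at the threshold comes from general regularity estimates for smooth varieties \cite{BM}, and it is exponential in $n$. Ideal regression \cite{KE} and the hierarchies in \cite{DJL,DWW} address a different task: they solve a linear system whose matrix depends on the instance. They are governed by an ideal, whereas a formula fixed in advance is governed by the subalgebra generated by the measurements. Hilbert functions of such subalgebras are studied in \cite{BC}. Three questions arise.
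\begin{description}
\item[(1)] Which degree is needed to recover all real signals from $2n-1$ generic measurements?
\item[(2)] Which degree is needed to recover all complex signals from $4n-4$ generic measurements?
\item[(3)] How does the degree change with more measurements, and with fewer measurements if only generic signals are to be recovered?
\end{description}

Our main results, Theorems~\ref{Thm:real} and~\ref{Thm:complex}, keep the hypotheses of \cite{KE} and replace identifiability by a formula
\begin{equation}\label{eq:formula}
zz^*=\frac{F(b)}{(\Tr F(b))^{1-1/d}}\qquad\text{for all }z\neq0 .
\end{equation}
Here $F$ is a matrix of forms of degree $d$, with $d=n-1$ in the real case and $d=2n-2$ in the complex case. In fact all of $(zz^*)^{\otimes d}$ is linear in $b^{\otimes d}$. For this property the real degree is optimal, and the complex degree is optimal up to $O(\log n)$.

Question (3) is treated in Section~\ref{sec:away}. Above the threshold, the least degree lies between $n^2/(4k)$ and $52n^2/k$ (Theorem~\ref{Thm:more}). With $n+s$ real or $2n-1+s$ complex measurements, the least degree of a rational formula is $2^{n/s}$ or $4^{n/s}$ respectively, up to a factor polynomial in $n$ (Theorem~\ref{Thm:fewer}). All these results concern degrees. We make no claim about the cost of evaluating the formulas or about their conditioning.

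\subsection*{A short note on related algebraic results}

We prove Theorems~\ref{Thm:real} and~\ref{Thm:complex} by analysing one special scheme, in which signals are polynomials, as they are in \cite{BH}. In the real case, the resulting statement (Proposition~\ref{Prop:modelreal}) concerns squares of binary forms. It has been studied in invariant theory \cite{AC} and, as a rank saturation conjecture, for Laughlin states \cite{GEA}. To our recollection, the preprint \cite{RSWY} proves it by homological methods, and we claim no priority for that proposition. We derive it from a non-symmetric spanning theorem, proved with Dunkl operators in Appendix~\ref{app:dunkl}. The non-symmetric form is what gives the complex case.

\section{The Algebra of Inversion Formulas}

\subsection{Algebraization of the Inversion Problem}

Throughout, $n\ge2$. Writing $Z=zz^*$ and $A_i=P_i^*P_i$, the data are
$$b=\phi_A(Z)=(\Tr(A_1Z),\dots,\Tr(A_kZ)).$$

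\begin{Not}
Each $A_i$ is drawn from a set $\calP_i$ of one of two kinds:
\begin{description}
\item[(i)] the matrices $P^*P$ with $P\in\KK^{r_i\times n}$, where $r_i\ge1$;
\item[(ii)] the orthogonal projectors of rank $r_i$ on $\KK^n$, where $1\le r_i\le n-1$.
\end{description}
Kinds and ranks may vary with $i$. We call $\calP_1\times\dots\times\calP_k$ the \emph{type} of $A$. A property holds for \emph{generic} $A$ if it holds outside the zero set of a polynomial that does not vanish identically on the type.
\end{Not}

\begin{Prob}[inversion for all signals]
Find the least $d\ge1$ for which there is a linear map $L$ with $Z^{\otimes d}=L(b^{\otimes d})$ for all signals. We denote it by $\dall(A)$.
\end{Prob}

\begin{Prob}[inversion for generic signals]
Find the least $d\ge1$ for which there are a matrix $F$ of forms of degree $d$ and a form $G$ of degree $d-1$ such that $G(b)Z=F(b)$ for all signals, and $G(b)\ne0$ for some signal. We denote it by $\dgen(A)$.
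\end{Prob}

Either number is $\infty$ if no such $d$ exists. Taking traces in $d-1$ factors of $Z^{\otimes d}$ gives a matrix of forms $F(b)=\|z\|^{2d-2}zz^*$. Thus \eqref{eq:formula} holds with $d=\dall(A)$.

As in \cite{KE}, we pass to complex varieties.

\begin{Not}
Let $\calS=\{pq^\top:p,q\in\CC^n\}$, with the standing convention that \emph{$q=p$ in the real case}. The matrices $zz^*$ are Zariski dense in $\calS$. The projectivization $X$ of $\calS$ is a Veronese or Segre variety. We use the following numbers.
$$
\begin{array}{c|ccc}
 & m=\dim X & \Delta=\deg X & \kappa\\ \hline
\KK=\RR & n-1 & 2^{n-1} & 2n-1\\
\KK=\CC & 2n-2 & \binom{2n-2}{n-1} & 4n-4
\end{array}
$$
We also put $\nu=n-1$. Let $\calR_d$ be the space of forms of degree $d$ on $\calS$. These are the forms of degree $2d$ in $p$ in the real case, and of bidegree $(d,d)$ in $(p,q)$ in the complex case. So $\dim\calR_d$ is $\binom{\nu+2d}{\nu}$ or $\binom{\nu+d}{\nu}^2$.

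We identify a complex matrix $B$, symmetric in the real case, with the form $\Tr(BZ)\in\calR_1$. For a subspace $U\subseteq\calR_1$, let $U^d\subseteq\calR_d$ be the span of all products of $d$ elements of $U$. Let $U_A$ be the complex span of $A_1,\dots,A_k$.
\end{Not}

\begin{Lem}\label{Lem:alg}
Let $U=U_A$ and $d\ge1$.
\begin{description}
\item[(i)] $\dall(A)\le d$ if and only if $U^d=\calR_d$. This is a Zariski open condition on $A\in\calR_1^k$, and it implies $\binom{k+d-1}{d}\ge\dim\calR_d$.
\item[(ii)] If $g\calR_1\subseteq U^d$ for some non-zero $g\in U^{d-1}$, then $\dgen(A)\le d$. In particular, $\dgen(A)\le\dall(A)$.
\end{description}
\end{Lem}
\begin{proof}
The entries of $Z^{\otimes d}$ span $\calR_d$, and those of $b^{\otimes d}$ span $U^d$. By density of the signals, $L$ exists in degree $d$ exactly when $U^d=\calR_d$. In that case $U\calR_{d-1}=\calR_d$, hence $U^{d+1}=U\calR_d=\calR_{d+1}$. So the property persists in all higher degrees. It is a maximal rank condition on the $\binom{k+d-1}{d}$ monomials of degree $d$ in the $A_i$, which proves (i). For (ii), write $g$ and the entries of $gZ$ as forms in $b$.
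\end{proof}

\begin{Rem}
If all $\calP_i$ are of kind (i), then asking only for \eqref{eq:formula} does not lower the generic degree. Indeed, \eqref{eq:formula} gives $(\Tr Z)^d\in U_A^d$. Suppose this holds for generic $A$. By Fubini's theorem, for almost every $A$ it holds for the tuple $(g^*A_ig)_i$ for almost every $g\in GL_n(\KK)$. Then $U_A^d$ contains $\Tr(HZ)^d$ for almost every positive definite $H$, and these powers span $\calR_d$.
\end{Rem}

\subsection{A Model Measurement Scheme}

We regard $p\in\CC^n$ as the polynomial $p(t)=p_0+\dots+p_\nu t^\nu$, and also as a binary form of degree $\nu$. A number $t$ stands for the point $(t,1)\in\CC^2$. Recall that restriction to monic $p$ identifies the forms of degree $j$ in $p$ with the symmetric polynomials in the roots of $p$ that have degree at most $j$ in each root.

\begin{Def}
Let $U_*\subseteq\calR_1$ be the span of the forms $p(t)q(t)$ and $p'(t)q(t)$, for $t\in\CC$.
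\end{Def}

\begin{Lem}\label{Lem:model}
The space $U_*$ has dimension $\kappa$ and is spanned by forms of rank one. It is invariant under $SL_2(\CC)$ and under exchanging $p$ and $q$. If $n\ge3$, all its elements vanish on a common invertible symmetric matrix.
\end{Lem}
\begin{proof}
In the complex case the given generators have rank one. In the real case the forms $p(t)^2$ already span, since $2p'p=(p^2)'$.

Write a matrix $E$, symmetric in the real case, as a polynomial $E(s,t)$ of degree at most $\nu$ in each variable. It is annihilated by $U_*$ exactly when $(s-t)^2$ divides $E(s,t)$. This condition has the stated invariance. Its codimension is $\binom{\nu+2}{2}-\binom{\nu}{2}=2\nu+1$ in the real case, and $(\nu+1)^2-(\nu-1)^2=4\nu$ in the complex case.

For even $\nu\ge2$, take $E=(s-t)^\nu$. For odd $\nu\ge3$, take $E=(s-t)^{\nu-1}(s+t)$, whose coefficients are $\pm\bigl(\binom{\nu-1}{j}-\binom{\nu-1}{j-1}\bigr)\ne0$. Both matrices are symmetric and antidiagonal, with no zero on the antidiagonal.
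\end{proof}

The next lemma supplies many elements of $U_*^\nu$. For a factorization $p=\ell_1\cdots\ell_\nu$ into linear forms and points $y_1,\dots,y_\nu\in\CC^2$, put
$$\Theta_y(p)=\sum_{\pi\in S_\nu}\ \prod_{\substack{1\le a,i\le\nu\\ a\ne i}}\ell_{\pi(i)}(y_a).$$
This expression is symmetric in the $\ell_i$ and homogeneous of degree $\nu-1$ in each. It is therefore a form of degree $\nu-1$ in $p$.

\begin{Lem}\label{Lem:per}
For all $y_0,\dots,y_\nu\in\CC^2$, the form $p(y_0)\,\Theta_y(p)\prod_{a=1}^\nu q(y_a)$ lies in $U_*^\nu$.
\end{Lem}
\begin{proof}
By continuity, homogeneity and $SL_2$-invariance, we may assume that $y_0=(1,0)$ and that $y_1,\dots,y_\nu$ are distinct numbers. Write $p=p_\nu\prod_i(t-x_i)$. For $S\subseteq\{1,\dots,\nu\}$, let
$$\Pi_S=\sum_{\iota}\ \prod_{a\in S}\frac1{y_a-x_{\iota(a)}},\qquad \Lambda_S=\prod_{a\in S}\frac{p'(y_a)}{p(y_a)},$$
where $\iota$ runs over the injective maps $S\to\{1,\dots,\nu\}$. The form in question equals
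$$\Pi_{\{1,\dots,\nu\}}\prod_a p(y_a)q(y_a).$$

The product $\Lambda_S$ is the same sum as $\Pi_S$, taken over all maps $\iota$. Group these maps by their partition of $S$ into fibres. On each fibre $B$, use the partial fraction expansion
$$\prod_{a\in B}\frac1{y_a-x}=\sum_{a\in B}\frac{c_{a,B}}{y_a-x},$$
whose coefficients depend only on $y$. This shows that $\Lambda_S-\Pi_S$ is a linear combination of the $\Pi_{S'}$ with $S'\subsetneq S$. By induction, every $\Pi_S$ is a linear combination of the $\Lambda_{S'}$, with coefficients depending only on $y$. Finally,
\[\Lambda_S\prod_a p(y_a)q(y_a)=\prod_{a\in S}p'(y_a)q(y_a)\prod_{a\notin S}p(y_a)q(y_a)\in U_*^\nu.\qedhere\]
\end{proof}

Expressions for the permanent $\Pi_{\{1,\dots,\nu\}}$ in terms of logarithmic derivatives are known from Gaudin models \cite{FS}.

\subsection{Transfer Results for Inversion Formulas}

We now show that one complex example of rank one settles the generic case of every type. Specializing to rank one is the strategy of \cite{KE}. Projectors need an additional step. Let $\calC_i\subseteq\calR_1$ be the Zariski closure of $\CC\calP_i$, and let $\calN\subseteq\calR_1$ be the set of traceless matrices of rank at most one.

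\begin{Lem}\label{Lem:nil}
Every $\calC_i$ contains $\calN$. If a Zariski open set $\Omega\subseteq\calR_1^k$ is invariant under rescaling each entry and meets $\prod_i\calC_i$, then it contains a generic $A$.
\end{Lem}
\begin{proof}
The cone $\calC_i$ is invariant under conjugation by $O(n)$ or $U(n)$, hence by the Zariski closure $O(n,\CC)$ or $GL_n(\CC)$. This group is transitive on the lines in $\calN$, so it suffices to find one such line in $\calC_i$.

The set $\calP_i$ contains a diagonal projector $D$ with $D_{11}=1$ and $D_{22}=0$. In the complex case, conjugating by $I+te_1e_2^\top$ gives $D-te_1e_2^\top$. Dividing by $t\to\infty$ yields $e_1e_2^\top\in\calC_i$. In the real case, rotate the first coordinate plane by an angle tending to $\mathrm i\infty$. After rescaling, the limit is $vv^\top$ with $v=e_1+\mathrm ie_2$.

For the second claim, $\Omega$ meets the dense subset $\prod_i\CC^*\calP_i$ of $\prod_i\calC_i$, and therefore meets $\prod_i\calP_i$. So some polynomial vanishes on the complement of $\Omega$ but not identically on the type.
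\end{proof}

By a \emph{change of coordinates} we mean a substitution $Z\mapsto gZh^\top$ with $g,h\in GL_n(\CC)$, where $h=g$ in the real case. It preserves $\calS$ and the ranks of linear forms.

\begin{Lem}\label{Lem:transfer}
Let $k\le\kappa$. Let $\Omega\subseteq\calR_1^k$ be Zariski open, and invariant under changes of coordinates and under rescaling each entry. If $\Omega$ contains a tuple of rank-one forms, then it contains a generic $A$ of any type.
\end{Lem}
\begin{proof}
If $n=2$, each $\calC_i$ contains all $zz^*$, hence all forms of rank one, and Lemma~\ref{Lem:nil} applies.

Let $n\ge3$. The rank-one tuples form an irreducible variety. Consider those that are linearly independent and annihilate some invertible matrix $E$, symmetric in the real case. They form an open subset, because the annihilators of independent tuples form a vector bundle. This subset is non-empty by Lemma~\ref{Lem:model}, so it meets $\Omega$. Take a tuple in the intersection and write $E=gh^\top$, with $h=g$ in the real case. After the corresponding change of coordinates, all its forms vanish on the identity matrix. Thus $\Omega$ meets $\calN^k$, and Lemma~\ref{Lem:nil} applies.
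\end{proof}

For larger $k$, we can afford some extra measurements.

\begin{Lem}\label{Lem:transferlarge}
Suppose that $U^d=\calR_d$ for a space $U$ spanned by $k_0$ forms of rank one. Then $\dall(A)\le d$ for generic $A$ of any type with $k\ge k_0+3n$.
\end{Lem}
\begin{proof}
Choose a diagonal projector $D\ne0$ in $\calC_1$. For $2\le j\le n$, add the following elements of $\calN$: the two matrices $(e_1\pm\mathrm ie_j)(e_1\pm\mathrm ie_j)^\top$ in the real case, and $e_1e_j^\top$, $e_je_1^\top$, $(e_1+e_j)(e_1-e_j)^\top$ in the complex case. Since $\Tr D\ne0$, the span of these fewer than $3n$ matrices contains every element of $\calR_1$ supported on the first row and column.

Modulo such elements, a rank-one matrix $uv^\top$ can be made traceless by altering the first coordinates of $u$ and $v$, keeping $u=v$ in the real case. So $k_0$ further elements of $\calN$ give a span containing $U$. Now apply Lemmas~\ref{Lem:alg} and~\ref{Lem:nil}.
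\end{proof}

\subsection{Inversion for Real Signals}

We begin with the lower bound, which holds for all measurements.

\begin{Prop}\label{Prop:lowreal}
If $\KK=\RR$ and $k=2n-1$, then $\dall(A)\ge n-1$ for every $A$.
\end{Prop}
\begin{proof}
We may assume $\nu\ge2$. For $d=\nu-1$,
$$\binom{k+d-1}{d}\Big/\dim\calR_d=\binom{3\nu-1}{\nu-1}\Big/\binom{3\nu-2}{\nu}=\frac{3\nu-1}{4\nu-2}<1.$$
So $\dall(A)>\nu-1$ by Lemma~\ref{Lem:alg}.
\end{proof}

The upper bounds use the polynomial
\begin{equation}\label{eq:kernel}
K_\beta(x,y)=\prod_{a,i=1}^m(y_a-x_i)^{\beta-\delta_{ai}},
\end{equation}
where $\beta\ge1$ is an integer. Theorem~\ref{Thm:span} in the appendix states that, as $y$ ranges over $\CC^m$, these polynomials span \emph{all} polynomials of degree less than $\beta m$ in each of $x_1,\dots,x_m$.

\begin{Prop}\label{Prop:modelreal}
In the real case, $U_*^{\nu}=\calR_{\nu}$.
\end{Prop}
\begin{proof}
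Here $m=\nu$. For monic $p$ with roots $x_1,\dots,x_\nu$, and for $y\in\CC^\nu$,
$$\Theta_y(p)\prod_a p(y_a)=\sum_{\pi\in S_\nu}K_2(\pi x,y).$$
By Theorem~\ref{Thm:span}, the right sides span the symmetric polynomials of degree at most $2\nu-1$ in each root. So the left sides span the forms of degree $2\nu-1$ in $p$. Their products with the linear forms $p(y_0)$ span $\calR_\nu$, and they lie in $U_*^\nu$ by Lemma~\ref{Lem:per}.
\end{proof}

\begin{Thm}\label{Thm:real}
Let $A$ consist of $k\ge2n-1$ generic real measurements of any type. Then $(zz^\top)^{\otimes(n-1)}$ is a linear function of $b^{\otimes(n-1)}$, and \eqref{eq:formula} recovers every non-zero $z\in\RR^n$ up to sign with $d=n-1$. If $k=2n-1$, then
$$\dall(A)=n-1.$$
\end{Thm}
\begin{proof}
The set $\Omega=\{A\in\calR_1^\kappa:U_A^\nu=\calR_\nu\}$ is open and has the invariance required in Lemma~\ref{Lem:transfer}. It contains a rank-one basis of $U_*$, by Lemma~\ref{Lem:model} and Proposition~\ref{Prop:modelreal}. Hence the first $\kappa$ entries of a generic $A$ already give $\dall(A)\le\nu$. The lower bound is Proposition~\ref{Prop:lowreal}.
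\end{proof}

This answers question (1).

\subsection{Inversion for Complex Signals}

In the complex case, the dimension count leaves a logarithmic gap.

\begin{Prop}\label{Prop:lowcomplex}
If $\KK=\CC$, $k=4n-4$ and $n$ is sufficiently large, then $\dall(A)\ge2n-2-9\ln(2n)$ for every $A$.
\end{Prop}
\begin{proof}
Put $a_d=\binom{4\nu-1+d}{d}\big/\binom{\nu+d}{d}^2$. By Vandermonde's identity and log-concavity of the binomial coefficients, $\binom{6\nu}{2\nu}\le(2\nu+1)\binom{3\nu}{\nu}^2$. Thus $a_{2\nu}<2n$. For $2\le\nu\le d\le2\nu$,
$$\frac{a_d}{a_{d-1}}=\frac{d(4\nu-1+d)}{(\nu+d)^2}\ge\frac98,$$
because $8d(4\nu-1+d)-9(\nu+d)^2$ is concave in $d$ and non-negative at both endpoints. Let $j=\lceil9\ln(2n)\rceil$, which is at most $\nu$ for large $n$. Then $a_{2\nu-j}<2n(8/9)^j<1$, so $\dall(A)\ge2\nu-j+1$ by Lemma~\ref{Lem:alg}.
\end{proof}

\begin{Prop}\label{Prop:modelcomplex}
In the complex case, $U_*^{2\nu}=\calR_{2\nu}$.
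\end{Prop}
\begin{proof}
Here $m=2\nu$. For $y,w\in\CC^\nu$, put
$$H_{y,w}(p,q)=\Bigl(\Theta_y(p)\prod_a q(y_a)\Bigr)\Bigl(\Theta_w(q)\prod_a p(w_a)\Bigr).$$
Apply Lemma~\ref{Lem:per} twice, the second time with $p$ and $q$ exchanged. This gives $p(y_0)q(w_0)H_{y,w}\in U_*^{2\nu}$ for all $y_0,w_0$.

Let $p$ and $q$ be monic, with roots $x_1,\dots,x_\nu$ and $x_{\nu+1},\dots,x_{2\nu}$. Splitting the product \eqref{eq:kernel} into four blocks gives
$$H_{y,w}(p,q)=\sum_{\pi\in S_\nu\times S_\nu}K_1\bigl(\pi x,(y,w)\bigr).$$
By Theorem~\ref{Thm:span}, these sums span the $S_\nu\times S_\nu$-invariant polynomials of degree at most $2\nu-1$ in each root. So the $H_{y,w}$ span $\calR_{2\nu-1}$. Since the forms $p(y_0)q(w_0)$ span $\calR_1$, the claim follows.
\end{proof}

\begin{Thm}\label{Thm:complex}
Let $A$ consist of $k\ge4n-4$ generic complex measurements of any type. Then $(zz^*)^{\otimes(2n-2)}$ is a linear function of $b^{\otimes(2n-2)}$, and \eqref{eq:formula} recovers every non-zero $z\in\CC^n$ up to phase with $d=2n-2$. If $k=4n-4$, then
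$$2n-O(\log n)\le\dall(A)\le2n-2.$$
\end{Thm}
\begin{proof}
Apply Lemma~\ref{Lem:transfer} to $\Omega=\{A\in\calR_1^\kappa:U_A^{2\nu}=\calR_{2\nu}\}$. This set contains a rank-one basis of $U_*$, by Lemma~\ref{Lem:model} and Proposition~\ref{Prop:modelcomplex}. The lower bound is Proposition~\ref{Prop:lowcomplex}.
\end{proof}

This answers question (2) up to the logarithmic term, which we do not determine.

\section{Inversion Formulas Away from the Threshold}\label{sec:away}

\subsection{More Measurements, All Signals}

The degree falls from order $n$ at the threshold to $1$ at order $n^2$ measurements. In between, it is inversely proportional to $k$.

\begin{Thm}\label{Thm:more}
Let $\KK=\RR$ or $\CC$, and let $\kappa\le k\le n^2$. For generic $A$ of any type,
$$\frac{n^2}{4k}\le\dall(A)\le\frac{52\,n^2}{k}.$$
The lower bound holds for every $A$.
\end{Thm}
\begin{proof}
If $d=\dall(A)$ is finite, Lemma~\ref{Lem:alg} gives $(k+d)^d/d!\ge\dim\calR_d\ge n^{2d}/(2d)!$. Hence $2d(k+d)\ge n^2$. This proves the lower bound if $d\le k$. Otherwise $d>k\ge n^2/k$.

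If $k<26n$, the upper bound follows from Theorems~\ref{Thm:real} and~\ref{Thm:complex}. Let $k\ge26n$ and $c=\lfloor(k/n-5)/2\rfloor$, so that $c-3\ge k/(4n)$. Choose $\sigma_1,\dots,\sigma_c\in GL_2(\CC)$ whose classes freely generate a free subgroup of $PGL_2(\CC)$. Let $U$ be the span of the forms
$$p(y)\,q(\sigma_jy),\qquad y\in\CC^2,\quad 1\le j\le c.$$
By Proposition~\ref{Prop:matching} in the appendix, $U^d=\calR_d$ for $d=\lceil7\nu/(c-3)\rceil\le29n^2/k$.

Each generator has degree $2\nu$ in $y$, so $2n-1$ values of $y$ suffice for each $j$. In the complex case the generators have rank one. In the real case we replace them by the squares $(p(y)+p(\sigma_jy))^2$ and add a rank-one basis of $U_*$. In both cases, $U$ lies in the span of at most $2n(c+1)$ forms of rank one. Since $2n(c+1)+3n\le k$, Lemma~\ref{Lem:transferlarge} completes the proof.
\end{proof}

\subsection{Fewer Measurements, Generic Signals}

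The threshold of \cite{KE} for generic signals is $m+2$, which is the case $s=1$ of the next theorem.

\begin{Thm}\label{Thm:fewer}
Let $\KK=\RR$ or $\CC$, and let $k=m+1+s$ with $s\ge1$. For generic $A$ of any type,
$$\frac{2^{m/s}}{4n}\le\frac{\Delta^{1/s}}2\le\dgen(A)\le16\,n^4\,2^{m/s}.$$
In particular, the degree is bounded by a power of $n$ if and only if $s$ is at least of order $n/\log n$.
\end{Thm}
\begin{proof}
\emph{Upper bound.} We also show that a generic $A$ has no common zero on $X$. For $k\ge\kappa$, both claims follow from $U_A^m=\calR_m$. So let $k<\kappa$, which implies $s\le m$. Partition $\{1,\dots,m\}$ into blocks $B_1,\dots,B_s$ of size at most $\lceil m/s\rceil$, and put
$$e=s\,2^{\lceil m/s\rceil}-1,\qquad d=2n^2m(e+1)\le16\,n^4\,2^{m/s}.$$
By a \emph{grid} we mean a product of $s$ subsets of $\CC$, each of size at most $2^{\lceil m/s\rceil}$. Polynomials of degree at most $e$ interpolate every function on a grid.

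We construct a tuple of rank-one forms. In the real case, take $p_0^2,\dots,p_m^2$ as the first $m+1$ forms. They all equal $1$ at the $\Delta$ points $p=(1,\pm1,\dots,\pm1)$. The $s$ further forms $\bigl(2^{m+1}p_0+\sum_{i\in B_j}2^ip_i\bigr)^2$ map these points injectively into a grid.

In the complex case, take the values of $pq$ at $m+1$ distinct numbers as the first forms. Put $x_i=j-\varepsilon2^{-i}$ for $i\in B_j$, and let $f=\prod_{i=1}^m(t-x_i)$. For small $\varepsilon>0$ there are $\Delta$ monic factorizations $f=pq$ with $p=\prod_{i\in S}(t-x_i)$ and $|S|=\nu$. On these, the $s$ further forms $\varepsilon p'(j)q(j)/f(j)$ take the values
$$\sum_{i\in S}\frac{\varepsilon}{j-x_i}\ \longrightarrow\ \sum_{i\in S\cap B_j}2^i\qquad(\varepsilon\to0).$$
The limits are $\Delta$ distinct points of a grid. Interpolation in degree $e$ is an open condition, so it remains possible for a small fixed $\varepsilon$.

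In both cases the first $m+1$ forms have no common zero on $X$, and some linear combination of them equals $1$ at all $\Delta$ points. Let $U$ be the span of the whole tuple. Homogenizing the interpolants, we obtain $h_1,\dots,h_\Delta\in U^e$ whose matrix of values at the $\Delta$ points is invertible. These points move continuously when the common value of the first $m+1$ forms varies in a small open subset of $\CC^{m+1}$, and the matrix stays invertible. So the $h_i$ are linearly independent over the polynomial ring in those forms. Therefore
\begin{equation}\label{eq:hilbert}
\dim U^{d-1}\ge\Delta\binom{d-1-e+m}{m}.
\end{equation}
Having no common zero on $X$ and satisfying \eqref{eq:hilbert} are open, invariant conditions. By Lemma~\ref{Lem:transfer}, they hold for $U=U_A$ with $A$ generic.

Put $D=\Delta\binom{d+m}{m}$. Comparing factors in the formulas for $\dim\calR_d$ gives $\dim\calR_d\le D$. By \eqref{eq:hilbert},
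$$\dim U^d\ge\dim U^{d-1}\ge\Bigl(1-\frac{m(e+1)}d\Bigr)D=\Bigl(1-\frac1{2n^2}\Bigr)D.$$
So the target of the multiplication map $U^{d-1}\to\operatorname{Hom}(\calR_1,\calR_d/U^d)$ has dimension at most $D/2$, and the map has a non-zero kernel. Lemma~\ref{Lem:alg} gives $\dgen(A)\le d$.

\emph{Lower bound.} Let $G(b)Z=F(b)$ be a formula of degree $d$, where we may take $F$ symmetric in the real case. It holds on all of $\calS$. Since $A$ has no common zero on $X$, the map $\phi_A$ is a finite morphism from $X$ onto a variety $Y\subseteq\PP^{k-1}$ of codimension $s$. The formula makes it birational, so $\deg Y=\Delta$.

The $2\times2$ minors of $F(b)$ and the entries of $\phi_A(F(b))-G(b)b$ have degree at most $2d$ and vanish on $Y$. Every common zero with $G(b)\ne0$ lies in $Y$. Thus $Y$ is an irreducible component of their zero set. It is then also a component of the zero set of $s$ general forms of degree $2d$ in the ideal they generate. B\'ezout's inequality gives $\Delta\le(2d)^s$. Finally, $\Delta\ge2^m/(2n)$.
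\end{proof}

Theorems~\ref{Thm:more} and~\ref{Thm:fewer} answer question (3), up to a constant and a polynomial factor respectively.

\begin{thebibliography}{99}\small
\bibitem{AC} A.~Abdesselam and J.~Chipalkatti. On Hilbert covariants. \emph{Canad. J. Math.} 66, 2014.
\bibitem{Balan09} R.~Balan. A nonlinear reconstruction algorithm from absolute value of frame coefficients for low redundancy frames. \emph{Proc. SampTA}, 2009.
\bibitem{Balan16} R.~Balan. Frames and phaseless reconstruction. arXiv:1601.03425.
\bibitem{BBCE} R.~Balan, B.~Bodmann, P.~Casazza and D.~Edidin. Painless reconstruction from magnitudes of frame coefficients. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BM} D.~Bayer and D.~Mumford. What can be computed in algebraic geometry? In \emph{Computational Algebraic Geometry and Commutative Algebra}, Cambridge, 1993.
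\bibitem{BH} B.~Bodmann and N.~Hammen. Stable phase retrieval with low-redundancy frames. \emph{Adv. Comput. Math.} 41, 2015.
\bibitem{BC} M.~Boij and A.~Conca. On Fr\"oberg--Macaulay conjectures for algebras. \emph{Rend. Istit. Mat. Univ. Trieste} 50, 2018.
\bibitem{CE} T.~Chmutova and P.~Etingof. On some representations of the rational Cherednik algebra. \emph{Represent. Theory} 7, 2003.
\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering and C.~Vinzant. An algebraic characterization of injectivity in phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 38, 2015.
\bibitem{DWW} J.~Dastidar, T.~Weicht and A.~Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947.
\bibitem{DJL} H.~Derksen, N.~Johnston and B.~Lovitz. $\mathcal X$-arability of mixed quantum states. arXiv:2409.18948.
\bibitem{D89} C.~Dunkl. Differential-difference operators associated to reflection groups. \emph{Trans. Amer. Math. Soc.} 311, 1989.
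\bibitem{D91} C.~Dunkl. Integral kernels with reflection group invariance. \emph{Canad. J. Math.} 43, 1991.
\bibitem{D98} C.~Dunkl. Intertwining operators and polynomials associated with the symmetric group. \emph{Monatsh. Math.} 126, 1998.
\bibitem{DJO} C.~Dunkl, M.~de Jeu and E.~Opdam. Singular polynomials for finite reflection groups. \emph{Trans. Amer. Math. Soc.} 346, 1994.
\bibitem{Edidin} D.~Edidin. Projections and phase retrieval. arXiv:1506.00674.
\bibitem{FS} A.~Faribault and D.~Schuricht. On the determinant representations of Gaudin models' scalar products and form factors. \emph{J. Phys. A} 45, 2012.
\bibitem{HK} M.~Huang and J.~Kim. Phase retrieval in $\CC^4$ requires exactly eleven measurements. arXiv:2607.27719.
\bibitem{HRWX} M.~Huang, Y.~Rong, Y.~Wang and Z.~Xu. Almost everywhere generalized phase retrieval. arXiv:1909.08874.
\bibitem{KE} F.~Kir\'aly and M.~Ehler. The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold. arXiv:1402.4053.
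\bibitem{Li} Z.~Li. Resolution of Vinzant's conjecture on phase retrieval injectivity. arXiv:2606.17922.
\bibitem{GEA} B.~Majidzadeh Garjani, B.~Estienne and E.~Ardonne. On the particle entanglement spectrum of the Laughlin states. \emph{J. Phys. A} 48, 2015.
\bibitem{RSWY} C.~Raicu, S.~Sam, J.~Weyman and F.~Yang. Powers of binary forms and derived Hermite reciprocity. Preprint (cited from memory; not used in the proofs).
\bibitem{Sahi} S.~Sahi. A new scalar product for nonsymmetric Jack polynomials. \emph{Int. Math. Res. Not.}, 1996.
\bibitem{Vinzant} C.~Vinzant. A small frame and a certificate of its injectivity. \emph{Proc. SampTA}, 2015.
\bibitem{WX} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.
\bibitem{Xu} Z.~Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003.
\end{thebibliography}

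\appendix

\section{Dunkl Operators and the Spanning Theorem}\label{app:dunkl}

\subsection{Facts on Dunkl Operators}

In this appendix, $m\ge1$ is arbitrary. Let $s_{ij}$ exchange $x_i$ and $x_j$. The Dunkl operators of $S_m$ with multiplicity $-\beta$ act on $\CC[x]=\CC[x_1,\dots,x_m]$ by
$$T_i=\frac{\partial}{\partial x_i}-\beta\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j}.$$
They lower the total degree by one. We use three published facts.
\begin{description}
\item[(D1)] The $T_i$ commute \cite{D89}.
\item[(D2)] The bilinear form $\langle g,f\rangle=(g(T)f)(0)$ on $\CC[x]$ is symmetric \cite{D91,DJO}.
\item[(D3)] This form is degenerate exactly when $\beta=j/l$ with integers $j\ge1$ and $2\le l\le m$ such that $l\nmid j$ \cite{DJO}. In particular, it is non-degenerate for every integer $\beta$.
\end{description}
Homogeneous polynomials of different degrees are orthogonal.

From now on, $\beta$ is a positive integer and $M=\beta m$. Put $Q(u)=\prod_l(1-ux_l)$, and define forms of degree $M$ by
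$$g_i(x)=[u^M]\ \frac{Q(u)^\beta\log Q(u)}{1-ux_i},\qquad 1\le i\le m,$$
where $[u^M]$ extracts a Taylor coefficient. These are parameter derivatives of polynomials of Dunkl \cite{D98}. The proof of (ii) below is modelled on the residue argument in \cite{CE}.

\begin{Lem}\label{Lem:g}
\textup{(i)} $T_jg_i=0$ for $j\ne i$. \textup{(ii)} The only common zero of $g_1,\dots,g_m$ is $x=0$.
\end{Lem}
\begin{proof}
(i) For $\alpha\in\CC$, let $\Phi=Q(u)^\alpha/(1-ux_i)$. This series is symmetric in the variables other than $x_i$, and
$$\frac{\partial\Phi}{\partial x_j}=\frac{-\alpha u\,\Phi}{1-ux_j},\qquad\frac{(1-s_{ij})\Phi}{x_j-x_i}=\frac{-u\,\Phi}{1-ux_j}.$$
So the operator $T_j$, with $\alpha$ in place of $\beta$, annihilates $[u^M]\Phi$. At $\alpha=\beta$ this coefficient is zero, because $\Phi$ is then a polynomial of degree $M-1$ in $u$. Differentiating the identity in $\alpha$ at $\alpha=\beta$ therefore gives $T_jg_i=0$.

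(ii) Fix a common zero $x$. Let $S(u)$ be the Taylor polynomial of $Q^\beta\log Q$ up to order $M$. In the coordinate $\zeta=1/u$, put $\tilde S(\zeta)=\zeta^MS(1/\zeta)$ and $P(\zeta)=\prod_l(\zeta-x_l)$. Then $\tilde S(x_i)=g_i(x)=0$ for all $i$. Consider the rational differential
$$\omega=\mathrm d\Bigl(\log Q-\frac S{Q^\beta}\Bigr)=\mathrm d\log\frac{P}{\zeta^m}-\mathrm d\,\frac{\tilde S}{P^\beta}.$$
It vanishes to order at least $M$ at $u=0$. At a root of $P$ of multiplicity $\mu$, it has a pole of order at most $\beta\mu$, since $\tilde S$ vanishes there. Its only other possible pole is a simple one at $\zeta=0$. So it has at most $M+1$ poles, counted with multiplicity.

A non-zero rational differential on $\PP^1$ has two more poles than zeros. Hence $\omega=0$. But its residue at a non-zero root of $P$ would be $\mu\ne0$. So all $x_i$ vanish.
\end{proof}

\subsection{Proof of the Spanning Theorem}

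Up to inverting the $y_a$, the polynomial \eqref{eq:kernel} is Sahi's Cauchy kernel for non-symmetric Jack polynomials \cite{Sahi}, at a negative value of the parameter. We do not use its Jack expansion.

\begin{Thm}\label{Thm:span}
Let $m,\beta\ge1$ be integers. The polynomials $K_\beta(\,\cdot\,,y)$, for $y\in\CC^m$, span the space $\calB\subseteq\CC[x]$ of polynomials of degree less than $M=\beta m$ in each variable.
\end{Thm}
\begin{proof}
Write $K=K_\beta$, and let $\calM\subseteq\calB$ be the span. It is also the span of the coefficients of $K$ as a polynomial in $y$. Setting $y=0$ shows that it contains $f_0=(x_1\cdots x_m)^{M-1}$.

\emph{Step 1: $\calM$ is stable under the $T_i$.} Exchanging $x_i$ and $x_j$ has the same effect on $K$ as exchanging $y_i$ and $y_j$, and
$$\frac{(1-s_{ij})K}{K}=1-\frac{(y_i-x_i)(y_j-x_j)}{(y_i-x_j)(y_j-x_i)}=-\frac{(x_i-x_j)(y_i-y_j)}{(y_i-x_j)(y_j-x_i)}.$$
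Let $T_i^y$ be the Dunkl operator in the variables $y$. Then
$$\frac{(T_i+T_i^y)K}{K}=\beta\sum_{j\ne i}\left(\frac1{y_i-x_j}-\frac1{y_j-x_i}+\frac{(y_i-y_j)+(x_i-x_j)}{(y_i-x_j)(y_j-x_i)}\right)=0.$$
The coefficients of $T_i^yK$ lie in $\calM$, so $T_i\calM\subseteq\calM$.

\emph{Step 2: $\calB^\perp$ is a complete intersection.} The space $\calB$ is graded, and it is stable under derivatives and divided differences, hence under the $T_i$. So $J=\calB^\perp$ is a homogeneous ideal. By (D3), its codimension is $\dim\calB=M^m$.

A monomial $f\in\calB$ of degree $M$ is divisible by some $x_j$ with $j\ne i$. By (D1), (D2) and Lemma~\ref{Lem:g}(i), we get $\langle g_i,f\rangle=f(T)g_i=0$. Hence $g_i\in J$. By Lemma~\ref{Lem:g}(ii), the $g_i$ form a regular sequence of forms of degree $M$. So they generate an ideal of codimension $M^m$, which must be $J$. It follows that the socle of $\CC[x]/J$ is its one-dimensional component of degree $m(M-1)$. Every non-zero ideal of $\CC[x]/J$ contains this component.

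\emph{Step 3: $f_0$ generates $\calB$.} Consider the ideal $J'=\{g:g(T)f_0=0\}$. For $g\in J$ and any $h$, we have $\langle h,g(T)f_0\rangle=\langle hg,f_0\rangle=0$. So $J\subseteq J'$ by (D3). If the inclusion were strict, then $J'$ would contain all forms of degree $m(M-1)$, by Step 2. Then $f_0$ would be orthogonal to all of $\CC[x]$, contradicting (D3).

Thus $J'=J$, and the space $\{g(T)f_0:g\in\CC[x]\}$ has dimension $M^m$. It lies in $\calM$ by Step 1, so $\calM=\calB$.
\end{proof}

\section{A Matching Argument}

This appendix proves the statement used in Theorem~\ref{Thm:more}. It is an algebraic version of the classical method of augmenting paths.

\begin{Prop}\label{Prop:matching}
Let $c\ge4$, and let the classes of $\sigma_1,\dots,\sigma_c\in GL_2(\CC)$ freely generate a free group $\Gamma\subseteq PGL_2(\CC)$. Let $U$ be the span of the forms $p(y)q(\sigma_jy)$. Then $U^d=\calR_d$ for every $d\ge7\nu/(c-3)$, in both the real and the complex case.
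\end{Prop}
\begin{proof}
Suppose that a linear functional $\xi\ne0$ on $\calR_d$ vanishes on $U^d$. Then
$$\Psi(y_1,\dots,y_d,w_1,\dots,w_d)=\xi\Bigl(\prod_{i=1}^dp(y_i)q(w_i)\Bigr)$$
is a non-zero form of degree $\nu$ in each of $2d$ points of $\PP^1$. It is symmetric in the $y_i$ and in the $w_i$. Given values of these points, join the variables $y_i$ and $w_l$ if $w_l=\sigma_jy_i$ in $\PP^1$ for some $j$. Whenever this bipartite graph has a perfect matching, $\Psi$ vanishes. Let $t<d$ be the largest size of a matching that occurs at a point where $\Psi\ne0$. We will construct a larger one.

\emph{Step 1: the matching is almost perfect.} By symmetry, there are $j_1,\dots,j_t$ such that $\Psi$ stays non-zero after substituting $w_i=\sigma_{j_i}y_i$ for $i\le t$. We call $(y_i,w_i)$, for $i\le t$, a \emph{pair} of colour $j_i$. The restricted form has degree $2\nu$ in each of $y_1,\dots,y_t$. By maximality of $t$, it is divisible by the $c(d-t)$ distinct irreducible forms $\det(w_l,\sigma_jy_d)$ with $l>t$. Its degree in $y_d$ is $\nu$, so
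$$t\ge d-\nu/c>0.$$

\emph{Step 2: arranging pairs in a tree.} Form a graph on $\Gamma\times\{\mathsf y,\mathsf w\}$, with an edge of colour $j$ between $(\gamma,\mathsf y)$ and $(\sigma_j\gamma,\mathsf w)$. Since $\Gamma$ is free, this is a $c$-regular forest. Let $\tau$ be a new variable. To \emph{place} pair $i$ on the edge of colour $j_i$ at $(\gamma,\mathsf y)$ means to substitute $y_i=\gamma\tau$. Both ends of that edge are then called \emph{covered}.

Place pair $1$ on any edge of its colour, which keeps the form non-zero. Let $Y$ consist of the $\mathsf y$-end of this edge, and $W$ of its $\mathsf w$-end. A \emph{move on $Y$} is the following operation. Choose an unplaced pair $i$ and an uncovered vertex $v$ that is joined to $Y$ by an edge of colour different from $j_i$. Call this edge a \emph{link}. Place pair $i$ on the edge of colour $j_i$ at $v$, and add the other end of that edge to $Y$. Moves on $W$ are defined in the same way. The covered vertices always span a subtree, whose edges are the placed edges and the links.

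We alternate moves on $Y$ and $W$ until both have size $a_0=\lceil\nu/(c-1)\rceil$. We claim that the moves can be chosen to keep the form non-zero. Suppose that the set to be enlarged has size $a$. At most $2a$ pairs have been placed, so the form has degree at most $4a\nu$ in $\tau$.

Exactly $2a-1$ edges join this set to covered vertices, and an uncovered vertex has at most one covered neighbour. So each unplaced pair admits at least
$$(c-1)a-(2a-1)>(c-3)a$$
moves. The number of unplaced pairs is at least
$$t-(2a_0-2)\ge d-\frac\nu c-\frac{2\nu}{c-1}\ge\frac{4\nu}{c-3}.$$
Hence more than $4a\nu$ moves are available. A move that makes the form vanish gives an irreducible factor $\det(y_i,\gamma\tau)$ of it, and distinct moves give non-proportional factors. By the degree bound, some move keeps the form non-zero. This proves the claim.

\emph{Step 3: augmenting.} In a $c$-regular forest, $a_0$ pairwise non-adjacent vertices have at least $(c-1)a_0+1>\nu$ neighbours. This applies to $Y$ and to $W$. Give generic values to $\tau$ and to all remaining variables except $y_d$ and $w_d$, and let each vertex $(\gamma,\cdot)$ represent the point $\gamma\tau$. The neighbours of $Y$ then represent more than $\nu$ distinct points, and so do those of $W$.

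What remains of $\Psi$ is a non-zero form of bidegree $(\nu,\nu)$ in $(y_d,w_d)$. It is therefore non-zero at some point where $w_d$ is represented by a neighbour of a vertex $v\in Y$, and $y_d$ by a neighbour of a vertex $v'\in W$.

The path from $v$ to $v'$ in the subtree alternates between placed edges and links, and it begins and ends with a placed edge. Remove its placed edges from the matching. Add its links, join $w_d$ to the variable placed at $v$, and join $y_d$ to the variable placed at $v'$. This is a matching of size $t+1$ at a point where $\Psi\ne0$, contradicting the choice of $t$.
\end{proof}

\end{document}
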